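\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\tr}{tr}

\title{\bf Analyticity in place of coercivity:\\ Oleinik's estimate for convex Hamilton--Jacobi equations and first order Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider equations $-\partial_tu+\cH(x,t,Du)=0$ where $\cH$ is real analytic and convex in the gradient, with no assumption of coercivity, strict convexity or controllability. We prove that a locally Lipschitz a.e.\ solution is a viscosity solution if and only if it satisfies, locally in space, the one-sided bound $\diver\cH_p(x,t,Du)\le N/(T-t)$. We apply this to Mean Field Games with analytic control-affine dynamics of linear growth, quadratic control cost, an analytic nonlocal running coupling and a terminal cost which is only Lipschitz: a bounded, compactly supported initial density remains bounded before the final time, and blows up at most like a power. Among Denjoy--Carleman classes of Hamiltonians, the one-sided bound holds exactly in the quasianalytic ones, and the density bound can fail for H\"older terminal costs. For $C^\infty$ convex Hamiltonians, the second differences of Lipschitz viscosity solutions along admissible directions are still bounded above by $C_\delta|h|^{2-\delta}/(T-t)$, for every $\delta\in(0,1)$.
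\end{abstract}

\section{Introduction}

This paper is concerned with the Mean Field Game (MFG) system
\begin{equation}\label{MFG}
\left\{\begin{array}{lll}
(i)&-\partial_t u+H(x,Du)=F(x,t,m(t))&\text{in }\R^d\times(0,T),\\
(ii)&\partial_t m-\diver\big(m\,H_p(x,Du)\big)=0&\text{in }\R^d\times(0,T),\\
(iii)&m(0)=m_0,\quad u(x,T)=G(x,m(T))&\text{in }\R^d,
\end{array}\right.
\end{equation}
where
\begin{equation}\label{H}
H(x,p)=\tfrac12|B(x)^Tp|^2-b(x)\cdot p
\end{equation}
and $B(x)$ is a $d\times k$ matrix of arbitrary, possibly varying, rank. We treat equation $(i)$ as a special case of
\begin{equation}\label{HJ}
-\partial_tu+\cH(x,t,Du)=0\qquad\text{in }\Omega\times(0,T),
\end{equation}
where $\Omega\subset\R^d$ is open and $\cH$ is convex in $p$.

System \eqref{MFG} describes the equilibria, in the sense of \cite{LL,HMC}, of a population whose members move according to
\begin{equation}\label{dyn}
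\gamma'(s)=b(\gamma(s))+B(\gamma(s))\alpha(s),\qquad\gamma(t)=x,
\end{equation}
and choose $\alpha\in L^2(t,T;\R^k)$ so as to minimize
\begin{equation}\label{cost}
\int_t^T\Big[\tfrac12|\alpha(s)|^2+F(\gamma(s),s,m(s))\Big]ds+G(\gamma(T),m(T)).
\end{equation}
The control cannot act in directions outside the range of $B(x)$.

When $B=I$, the Hamilton--Jacobi equation has a regularizing effect: one has $D^2u\le C/(T-t)$ even for a rough terminal cost. This form of Oleinik's inequality \cite{O} singles out the viscosity solution among the a.e.\ solutions, and it keeps the population from concentrating; see \cite{CS,C}. When $B$ is degenerate, semiconcavity need not be created, and the works on non-coercive games \cite{MMMT1,MMMT2,AMMT,MMT} obtain it from a $C^2$ terminal cost. We ask what remains of the regularizing effect.

Our starting point is the note \cite{MMMT1} of Mannucci, Marchi, Mariconda and Tchou. For analytic data, they deduce from the identity theorem that optimal trajectories do not branch after the starting time. We show that a quantitative identity theorem, applied to the linearized characteristics, gives Oleinik's inequality for \emph{every} analytic convex Hamiltonian, however degenerate. Smoothness is not enough for this, even under H\"ormander's condition.

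Let us recall what is known. For convex Hamiltonians depending only on $p$, bounds on the divergence of the characteristic velocity follow from the Hopf--Lax formula; see \cite{BT}, and \cite{Ho} for conservation laws. For degenerate Hamiltonians depending on $x$, the closest result is due to Badreddine and Rifford \cite[Proposition 13]{BR}. On an analytic sub-Riemannian manifold of constant rank, they prove a horizontal semiconcavity property of the squared distance in regions where the minimizers have bounded normal covectors, and they deduce the measure contraction property for compact structures of step two. The idea of using a compact analytic family of extremals to absorb a horizontal displacement at bounded cost is theirs. Dragoni, Liu and Zhang \cite{DLZ} used their result to prove horizontal semiconcavity of Hopf--Lax solutions in Carnot groups of step two. In the negative direction, measure contraction fails for the Martinet and Engel structures \cite{BoR}, and for a smooth compact structure of step two \cite{RZ}.

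Here there is no underlying distance and no bracket condition, and the rank of $\cH_{pp}$ may vary with $x$, $t$ and $p$. We obtain the optimal rate in $T-t$ for all Lipschitz viscosity solutions and show that the estimate characterizes them. We also determine the Denjoy--Carleman classes in which it holds, and we prove a substitute for $C^\infty$ data.

\medskip
\noindent\underline{Notations and Assumptions}. $D$ and $\diver$ act on $x$, and $U_r$ is the open ball of radius $r$ centred at $0$. A function is smooth (analytic) on a set if it is $C^\infty$ (real analytic) in a neighbourhood of that set. We call $u$ \emph{locally Lipschitz} if it is Lipschitz on $K\times[0,T]$ for each compact $K\subset\Omega$. The space $\cP_1$ of probability measures with finite first moment carries the Kantorovich--Rubinstein distance $\mathbf d_1$. A smooth vector field $X$ on $\Omega$, with flow $e^{hX}$, is \emph{admissible} if $X(x)X(x)^T\le\cH_{pp}(x,t,p)$ for all $x,t,p$. For \eqref{H}, the fields $Be$ with $|e|\le1$ are admissible. For the game we assume:
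\begin{itemize}
\item[(H1)] $b$ and $B$ are analytic on $\R^d$, and $|b(x)|+|B(x)|\le C(1+|x|)$;
\item[(H2)] $F(x,t,m)=V\big(x,t,\int\rho(x,y)\,dm(y)\big)$, where $\rho:\R^{2d}\to\R^n$ is analytic and bounded, and $V:\R^{d+1+n}\to\R$ is analytic and bounded below;
\item[(H3)] $G$ is continuous and bounded below on $\R^d\times\cP_1$, and $\sup_m\|G(\cdot,m)\|_{W^{1,\infty}(U_R)}<\infty$ for every $R$;
\item[(H4)] $m_0$ is a bounded probability density with compact support.
\end{itemize}

We first state the results for equation \eqref{HJ}.

\begin{theorem}\label{thm:O}
Let $\cH$ be analytic on $\Omega\times[0,T]\times\R^d$ and convex in $p$. Let $u$ be locally Lipschitz and satisfy \eqref{HJ} a.e. The following are equivalent:
\begin{itemize}
\item[(a)] $u$ is a viscosity solution of \eqref{HJ};
\item[(b)] for every open $\Omega'\Subset\Omega$ there is $N\ge0$ such that, in the sense of distributions,
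\begin{equation}\label{Ole}
\diver\big(\cH_p(x,t,Du)\big)\le\frac N{T-t}\qquad\text{in }\Omega'\times(0,T).
\end{equation}
\end{itemize}
The constant $N$ depends on $u$ only through a bound for $|Du|$ in a fixed neighbourhood of $\overline{\Omega'}$.
\end{theorem}

\begin{theorem}\label{thm:S}
Let $\cH$ be smooth on $\Omega\times[0,T]\times\R^d$ and convex in $p$, let $u$ be a locally Lipschitz viscosity solution of \eqref{HJ}, and let $X$ be admissible. For every $\Omega'\Subset\Omega$ and $\delta\in(0,1)$ there are $C,h_0>0$ such that
\begin{equation}\label{semi}
u(e^{hX}x,t)+u(e^{-hX}x,t)-2u(x,t)\le\frac{C|h|^{2-\delta}}{T-t}\qquad\forall x\in\Omega',\ t\in[0,T),\ |h|\le h_0 .
\end{equation}
If $\cH$ is analytic, \eqref{semi} also holds with $\delta=0$.
\end{theorem}

We now turn to the game.

\begin{definition}\label{def:sol}
A pair $(u,m)$ is a solution of \eqref{MFG} if:
\begin{itemize}
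\item[1)] $m\in C([0,T];\cP_1)$, $m(0)=m_0$, the measures $m(t)$ are supported in a common compact set, and $m(t)$ is absolutely continuous for a.e.\ $t$;
\item[2)] $u$ is the value function of \eqref{dyn}--\eqref{cost}, and hence a locally Lipschitz viscosity solution of $(i)$;
\item[3)] equation $(ii)$ holds in the sense of distributions.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Under {\rm(H1)--(H4)}, system \eqref{MFG} has a solution. Every solution $(u,m)$ has the following properties.
\begin{enumerate}
\item For a.e.\ $x$ there is a unique optimal trajectory $t\mapsto\Phi_t(x)$ from $(x,0)$, and $m(t)=\Phi_t\sharp m_0$. For $m_0$-a.e.\ $x$, this trajectory solves $\gamma'=-H_p(\gamma,Du(\gamma,t))$ for a.e.\ $t$.
\item The function $u$ satisfies \eqref{Ole}, and \eqref{semi} with $\delta=0$. There is $N$, which may depend on the solution, such that
\begin{equation}\label{dens}
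\|m(t)\|_\infty\le\Big(\frac T{T-t}\Big)^N\|m_0\|_\infty\qquad\forall t\in[0,T).
\end{equation}
\item Every optimal trajectory $\gamma$, from any $(x,t)$, is analytic. For $s\in(t,T)$, its restriction to $[s,T]$ is the only optimal trajectory from $(\gamma(s),s)$.
\item If $(\tilde u,\tilde m)$ is a solution with $\tilde m=m$ on some open time interval, then $(\tilde u,\tilde m)=(u,m)$.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite{MMMT1} the running cost is assumed to be analytic in $(x,t)$ for every continuous curve $m$. A cost of the form $F(x,t,m(t))$ has this property only if it does not depend on $m$, as one sees by taking curves that are constant near $0$ and near $T$. Here analyticity in time is proved, and only at equilibrium (Lemma \ref{lem:an}).
\end{remark}

The last result shows that the regularity assumptions cannot be substantially weakened. Denjoy--Carleman classes are recalled in the Appendix.

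\begin{theorem}\label{thm:sharp}
Let $C^M$ be a Denjoy--Carleman class.
\begin{enumerate}
\item If $C^M$ is quasianalytic, then ``analytic'' may be replaced by ``of class $C^M$'' in Theorems \ref{thm:O} and \ref{thm:S}.
\item Otherwise there are $T>0$, a bounded matrix $B\in C^M$ on $\R^4$ of constant rank whose columns satisfy H\"ormander's condition of step two, and a Lipschitz cost $G=G(x)\ge0$ with the following property. For $b=0$, $F=0$ and some $m_0$ as in {\rm(H4)}, players following optimal trajectories do not have a bounded density at time $T/2$. For the value function, both \eqref{Ole} and \eqref{semi} with $\delta=0$ fail.
\item For every $\beta\in(\frac12,1)$, the same loss of bounded density occurs in $\R^3$ with a bounded analytic matrix $B$ and a locally $\beta$-H\"older cost $G=G(x)\ge0$.
\end{enumerate}
\end{theorem}

\begin{example}
The rates in \eqref{Ole} and \eqref{dens} are attained. Take $B=I$, $b=0$, $F=0$ and $G=|x|$. Then $u=|x|^2/(2(T-t))$ for $|x|\le T-t$. If $m_0$ is supported in $U_T$, equality holds in \eqref{dens} with $N=d$, and $m(T)=\delta_0$.
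\end{example}

\begin{example}
Assumption (H1) covers the triangular matrices of \cite{MMMT1}, the Grushin and Heisenberg dynamics with their unbounded coefficients, and the control of the acceleration. Theorems \ref{thm:O} and \ref{thm:S} apply in every Carnot group. Theorem \ref{thm:O} also covers Hamiltonians such as $|B(x)^Tp|^4-f(x,t)$, with $B$ and $f$ analytic, whose degeneracy depends on $p$.
\end{example}

The plan is the following. Section \ref{sec:HJ} contains the one-sided estimates. In Section \ref{sec:CE} we study the continuity equation and use it to prove the converse implication in Theorem \ref{thm:O}. Section \ref{sec:MFG} contains the proof of Theorem \ref{thm:main}, and the Appendix that of Theorem \ref{thm:sharp}.

\section{The Hamilton--Jacobi equation}\label{sec:HJ}

In this section $\cH$ is smooth and convex in $p$, and $u$ is a locally Lipschitz viscosity solution of \eqref{HJ}. We fix $\delta\in(0,1)$; \emph{if $\cH$ is analytic, we also allow $\delta=0$}. We shall add $\frac\eps2|p|^2$ to $\cH$ and bound the Hessian of the new solution by a multiple of $(\cH_{pp}+\eps I)^{-1}$. In the analytic case the multiple does not depend on $\eps$.

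Analyticity enters only through the next lemma. Its analytic case belongs to the known Bernstein inequalities for analytic families; see \cite{FN,RY} and \cite[Lemma 15]{BR}. We give a proof that also works in quasianalytic classes.

\begin{lemma}\label{lem:fam}
Let $\Lambda$ be a compact semialgebraic set and let $\psi$ be smooth on $\Lambda\times[0,1]$. Write $\psi_\lambda=\psi(\lambda,\cdot)$, and let $\|\cdot\|$ be the maximum norm on $[0,1]$. For every $\delta\in(0,1)$ there is $C$ such that
\begin{equation}\label{remez}
\|\psi_\lambda\|^{1+\delta}\le C\int_0^1|\psi_\lambda(\theta)|\,d\theta\qquad\forall\lambda\in\Lambda .
\end{equation}
If $\psi$ is analytic, this also holds for $\delta=0$.
\end{lemma}

\begin{proof}
It suffices to prove
\begin{equation}\label{bern}
\|\psi_\lambda'\|\le C\|\psi_\lambda\|^{1-\delta}.
\end{equation}
Indeed, since $\|\psi_\lambda\|$ is bounded, \eqref{bern} implies that $|\psi_\lambda|\ge\frac12\|\psi_\lambda\|$ on an interval of length at least $c\|\psi_\lambda\|^\delta$, and \eqref{remez} follows.

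For $\delta>0$, \eqref{bern} follows from the interpolation inequality
$\|\psi_\lambda'\|\le C_j\|\psi_\lambda\|^{1-1/j}\|\psi_\lambda\|_{C^j}^{1/j}$ with $j\ge1/\delta$.

Let $\psi$ be analytic. For $z>0$ set
\[
\omega(z)=\sup\{\|\psi'_\lambda\|:\ \lambda\in\Lambda,\ \|\psi_\lambda\|\le z\},\qquad\sup\emptyset=0 .
\]
This bounded function is definable in the polynomially bounded o-minimal structure $\R_{\rm an}$. Such a function either vanishes for small $z$, or satisfies $\omega(z)\sim cz^a$ as $z\to0^+$ for some $c>0$ and $a\in\R$; see \cite{DM}. The smooth case gives $\omega(z)\le C_\delta z^{1-\delta}$ for every $\delta\in(0,1)$, so $a\ge1$. In both cases $\omega(z)\le Cz$ for all $z>0$, which is \eqref{bern} with $\delta=0$.
\end{proof}

\noindent\textbf{A uniformly convex approximation.}
The estimates are local in $x$. After a translation, we may assume that $U_{4r}\Subset\Omega$ and $|Du|\le\ell$ on $U_{4r}\times[0,T]$. The constants below depend on $\cH,T,r,\ell,\delta$ only.

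Choose cut-off functions $\chi_1,\chi_2$ with values in $[0,1]$, such that $\chi_1\in C_c^\infty(U_{4r})$ equals $1$ on $U_{3r}$ and $\chi_2\in C^\infty_c(\R^d)$ equals $1$ on $U_{\ell+3}$. Choose a smooth convex radial function $\kappa$ which vanishes on $U_{\ell+2}$ and satisfies $D^2\kappa=I$ outside $U_{\ell+3}$. If $c_0$ is large, then
\[
\cH^\eps(x,t,p)=\chi_1(x)\chi_2(p)\cH(x,t,p)+c_0\kappa(p)+\tfrac\eps2|p|^2,\qquad\eps\in[0,1],
\]
satisfies $\eps I\le\cH^\eps_{pp}\le c_1I$ and $|\cH^\eps_x|\le c_1$ everywhere, and $|\cH^\eps_p|\le c_1$ for $|p|\le\ell+2$. Moreover $\cH^\eps=\cH+\frac\eps2|p|^2$ for $(x,p)\in U_{3r}\times U_{\ell+2}$.

Fix $\tau\in(0,1]$ with $2c_1\tau\le\min\{1,r\}$. A solution of
\begin{equation}\label{ham}
\gamma'=-\cH^\eps_p(\gamma,s,p),\qquad p'=\cH^\eps_x(\gamma,s,p)
\end{equation}
which starts in $\overline U_{2r}\times\overline U_{\ell+1}$ stays in $\overline U_{5r/2}\times\overline U_{\ell+3/2}$ for a time $\tau$. It is therefore not affected by the cut-offs.

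Fix $t_1\in(0,T]$, set $J=[\max\{0,t_1-\tau\},t_1)$, and let $g$ be a bounded $\ell$-Lipschitz extension to $\R^d$ of $u(\cdot,t_1)|_{U_{4r}}$. For $\eps>0$ define $L^\eps(x,t,v)=\max_p\{-p\cdot v-\cH^\eps(x,t,p)\}$ and
\[
u^\eps(x,t)=\min\Big\{\int_t^{t_1}L^\eps(\gamma,s,\gamma')\,ds+g(\gamma(t_1)):\ \gamma(t)=x\Big\},\qquad t\in J .
\]
This is a classical problem of the calculus of variations \cite[Chapter 6]{CS}. Minimizers exist and solve \eqref{ham} with $p=-L^\eps_v(\gamma,s,\gamma')$. The function $u^\eps$ is locally semiconcave, and it is a viscosity solution of $-\partial_tu^\eps+\cH^\eps(x,t,Du^\eps)=0$ with final datum $g$.

Varying the final point of a minimizer gives $|p(t_1)|\le\ell$, whence $|p(s)|\le\ell+1$. Translating curves and using $|L^\eps_x|\le c_1$ gives $|Du^\eps|\le\ell+1$. Thus, in $U_{3r}\times J$, $u^\eps$ solves \eqref{HJ} up to an error of at most $\frac\eps2(\ell+1)^2$. The comparison principle in the cone $|x|\le3r-c_1(t_1-t)$ (see \cite[Section V]{CL} and \cite[Section III.3]{BCD}) yields
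\begin{equation}\label{close}
|u^\eps-u|\le C\eps\qquad\text{in }U_{2r}\times J .
\end{equation}

Consider a solution of \eqref{ham} on $[t,t+\sigma]\subset[0,T]$, with $0<\sigma\le\tau$, starting in $\overline U_{2r}\times\overline U_{\ell+1}$. Along it, set
\[
Q(s)=\cH^\eps_{pp},\qquad A(s)=\big(\partial_{x_j}\partial_{p_i}\cH^\eps\big)_{ij}.
\]
Let $Z$ solve $Z'=A^TZ$, $Z(t)=I$, and define the Gramian
\[
W=\int_t^{t+\sigma}Z(s)^TQ(s)Z(s)\,ds .
\]

\begin{lemma}\label{lem:obs}
For all such solutions and all $\eps\in(0,1]$ we have $Q(t)\le C\eps^{-\delta}\sigma^{-1}W$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the set of all $\lambda=(x,q,t,\sigma,\eps,\zeta)$ with
\[
|x|\le2r,\quad|q|\le\ell+1,\quad0\le t\le t+\sigma\le T,\quad\sigma\le\tau,\quad0\le\eps\le1,\quad|\zeta|=1 .
\]
It is compact and semialgebraic; note that it includes $\sigma=0$ and $\eps=0$. Using the solution of \eqref{ham} with $(\gamma,p)(t)=(x,q)$, set
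\[
\psi(\lambda,\theta)=\langle QZ\zeta,Z\zeta\rangle(t+\theta\sigma)\ge0 .
\]
By the regular dependence of solutions of differential equations on data and parameters, $\psi$ is smooth on $\Lambda\times[0,1]$, and it is analytic if $\cH$ is. Since $\|\psi_\lambda\|\ge\psi_\lambda(0)=\langle Q(t)\zeta,\zeta\rangle\ge\eps$, Lemma \ref{lem:fam} gives, for $\eps,\sigma>0$,
\[
\eps^\delta\langle Q(t)\zeta,\zeta\rangle\le C\int_0^1\psi_\lambda\,d\theta=\frac C\sigma\langle W\zeta,\zeta\rangle.\qedhere
\]
\end{proof}

The next estimate is the core of the paper. For uniformly convex Hamiltonians depending only on $p$, bounds of this form appear in \cite{LS}.

\begin{proposition}\label{prop:hess}
Let $\eps\in(0,1]$ and $(x,t)\in U_{2r}\times J$. There is a smooth function $\phi$ such that $u^\eps(x+\xi,t)\le\phi(\xi)$ for all $\xi$, with equality at $\xi=0$, $|D\phi(0)|\le\ell+1$, and
\begin{equation}\label{hess}
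D^2\phi(0)\le\frac{C\eps^{-\delta}}{t_1-t}\,\big(\cH_{pp}(x,t,D\phi(0))+\eps I\big)^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\gamma$ be a minimizer for $u^\eps(x,t)$ and $p$ its dual arc. We use the notation above with $\sigma=t_1-t$. The matrix $W$ is positive definite because $Q\ge\eps I$. For $\xi\in\R^d$ put $w=ZW^{-1}\xi$, and let $\eta=\eta_\xi$ solve
\[
\eta'=-A\eta-Qw,\qquad\eta(t)=\xi .
\]
Then $\eta_\xi$ is linear in $\xi$, and $(Z^T\eta)'=-Z^TQZW^{-1}\xi$. Hence
\[
\eta(t_1)=0,\qquad\int_t^{t_1}\langle Qw,w\rangle\,ds=\langle W^{-1}\xi,\xi\rangle .
\]
We integrate the equation for $\eta$ backwards from $t_1$ and use $|Qw|^2\le c_1\langle Qw,w\rangle$. The Gronwall and Cauchy--Schwarz inequalities give
\begin{equation}\label{eta}
|\eta(s)|^2\le C\sigma\langle W^{-1}\xi,\xi\rangle\qquad\forall s\in[t,t_1].
\end{equation}

The curve $\gamma+\eta_\xi$ starts at $x+\xi$ and has the same final point as $\gamma$. Therefore
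\[
\phi(\xi)=\int_t^{t_1}L^\eps(\gamma+\eta_\xi,s,\gamma'+\eta_\xi')\,ds+g(\gamma(t_1))
\]
is smooth and satisfies $u^\eps(x+\xi,t)\le\phi(\xi)$, with equality at $0$. By the Euler--Lagrange equation, $D\phi(0)=p(t)$. The formula for the Hessian of a Legendre transform, together with \eqref{eta}, gives
\begin{align*}
\langle D^2\phi(0)\xi,\xi\rangle&=\int_t^{t_1}\Big[\langle Q^{-1}(\eta'+A\eta),\eta'+A\eta\rangle-\langle\cH^\eps_{xx}\eta,\eta\rangle\Big]ds\\
&\le(1+C\sigma^2)\langle W^{-1}\xi,\xi\rangle .
\end{align*}
Finally, Lemma \ref{lem:obs} is equivalent to $W^{-1}\le C\eps^{-\delta}\sigma^{-1}Q(t)^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:O}, (a)$\Rightarrow$(b)]
Take $\delta=0$.

\emph{Step 1: the estimate for $u^\eps$.} Fix $t\in J$ and write $z=u^\eps(\cdot,t)$. By Alexandrov's theorem, $z$ has a second order expansion at a.e.\ $x\in U_{2r}$. At such a point $Dz=D\phi(0)$ and $D^2z\le D^2\phi(0)$, so \eqref{hess} gives
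\begin{equation}\label{pt}
\tr\cH^\eps_{px}(x,t,Dz)+\tr\big(\cH^\eps_{pp}(x,t,Dz)D^2z\big)\le\frac C{t_1-t}.
\end{equation}
Let $z_j$ be mollifications of $z$. By semiconcavity, and since $\cH^\eps_{pp}\ge0$, the functions $\diver\cH^\eps_p(x,t,Dz_j)$ are locally bounded above, uniformly in $j$. They converge a.e.\ to the left side of \eqref{pt}. Testing against nonnegative functions and applying Fatou's lemma, we get
\begin{equation}\label{Oleeps}
\diver\big(\cH_p(x,t,Du^\eps)+\eps Du^\eps\big)\le\frac C{t_1-t}
\end{equation}
in the sense of distributions in $U_{2r}$, with $C$ independent of $\eps$.

\emph{Step 2: the limit $\eps\to0$.} By \eqref{close} and the uniform Lipschitz bounds, $Du^\eps$ and $\partial_tu^\eps$ converge weakly-$*$ in $L^\infty(U_{2r}\times J)$ to $Du$ and $\partial_tu$. The two equations then show that $\cH(x,t,Du^\eps)$ converges weakly-$*$ to $\cH(x,t,Du)$. Hence the integral over $U_{2r}\times J$ of
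\[
R^\eps=\cH(x,t,Du^\eps)-\cH(x,t,Du)-\cH_p(x,t,Du)\cdot(Du^\eps-Du)
\]
tends to $0$. Since $\cH^0$ is convex in $p$ with $c_1$-Lipschitz gradient,
\[
|\cH_p(x,t,Du^\eps)-\cH_p(x,t,Du)|^2\le2c_1R^\eps .
\]
So the vector fields in \eqref{Oleeps} converge in $L^2$, and $\diver\cH_p(x,t,Du)\le C/(t_1-t)$ in the interior of $U_{2r}\times J$.

The choice $t_1=T$ gives \eqref{Ole} for $t>T-\tau$. Letting $t_1$ vary gives the bound $2C/\tau$ for $t<T-\tau/2$. We conclude by covering $\overline{\Omega'}$ with finitely many balls.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:S}]
It is enough to consider $x\in U_r$. Choose $h_0\le1$ such that $e^{hX}x\in U_{2r}$ for all such $x$ and all $|h|\le h_0$. Given $t<T$, take $t_1=\min\{T,t+\tau\}$, so that $t_1-t\ge c(T-t)$.

For a positive definite matrix $Q$, the inequality $XX^T\le Q$ implies $\langle Q^{-1}X,X\rangle\le1$. By Proposition \ref{prop:hess}, the function $h\mapsto u^\eps(e^{hX}x,t)$ is therefore touched from above, at every point, by a smooth function whose second derivative at that point is
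\[
\langle D^2\phi(0)X,X\rangle+D\phi(0)\cdot(DX)X\le\frac{C\eps^{-\delta}}{T-t}.
\]
It is thus semiconcave with this constant. By \eqref{close}, the left side of \eqref{semi} is at most
\[
\frac{C\eps^{-\delta}h^2}{T-t}+C\eps .
\]
If $\delta=0$, let $\eps\to0$. Otherwise take $\eps=h^2$, and use $\delta/2$ in place of $\delta$.
\end{proof}

\section{The continuity equation}\label{sec:CE}

No analyticity is used in this section. Let $\cH$ be smooth and convex in $p$, and let $u$ be a locally Lipschitz a.e.\ solution of \eqref{HJ}. Put $v=-\cH_p(x,t,Du)$ where $u$ is differentiable, and $v=0$ elsewhere. We study
\begin{equation}\label{CE}
\partial_t\mu+\diver(\mu v)=0 .
\end{equation}
A distributional solution $\mu\in C([t_0,t_1];\cP_1)$ is called \emph{regular} if the measures $\mu(t)$ are supported in a common compact subset of $\Omega$ and are absolutely continuous for a.e.\ $t$.

\begin{lemma}\label{lem:ex}
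Assume that \eqref{Ole} holds in $\Omega'\times(0,T)$, and let $K\subset\Omega'$ be compact. There is $\tau_K>0$ with the following property. If $0\le t_0<t_1<T$, $t_1-t_0\le\tau_K$, and $\mu_0$ is a bounded probability density supported in $K$, then \eqref{CE} has a regular solution on $[t_0,t_1]$ with $\mu(t_0)=\mu_0$ and
\begin{equation}\label{step}
\|\mu(t)\|_\infty\le\Big(\frac{T-t_0}{T-t}\Big)^N\|\mu_0\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $K'\subset\Omega'$ be the closed $r$-neighbourhood of $K$ for some small $r>0$, and choose $\tau_K$ with $\tau_K\|v\|_{L^\infty(\Omega'\times(0,T))}<r$. Let $v_j$ be mollifications of $v$ in $x$. For large $j$, the flow of $v_j$ starting from $K$ at time $t_0$ stays in $K'$ up to time $t_1$. On $K'$ we have $\diver v_j(\cdot,t)\ge-N/(T-t)$ for a.e.\ $t$. By Liouville's formula, the images $\mu_j(t)$ of $\mu_0$ under this flow satisfy \eqref{step}.

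The curves $\mu_j$ are equi-Lipschitz for $\mathbf d_1$. A subsequence converges in $C([t_0,t_1];\cP_1)$ and weakly-$*$ in $L^\infty$. Since $v_j\to v$ in $L^1(K'\times(t_0,t_1))$, the limit solves \eqref{CE}.
\end{proof}

As in \cite{MMMT2}, we pass from \eqref{CE} to trajectories by the superposition principle.

\begin{lemma}\label{lem:sup}
Let $\mu$ be a regular solution on $[t_0,t_1]$. There is a probability measure $\pi$ on equi-Lipschitz curves whose marginal at each time $t$ is $\mu(t)$, and such that, for $\pi$-a.e.\ $\gamma$ and a.e.\ $t$,
\begin{equation}\label{cal}
\gamma'=-\cH_p(\gamma,t,Du(\gamma,t)),\qquad\frac d{dt}u(\gamma(t),t)=\min_{q\in\R^d}\{\cH(\gamma,t,q)+q\cdot\gamma'\},
\end{equation}
the minimum being attained at $q=Du(\gamma,t)$.
\end{lemma}

\begin{proof}
The field $v$ is Borel and bounded on the support of $\mu$. By \cite[Theorem 8.2.1]{AGS}, the $\mu(t)$ are the marginals of a probability measure $\pi$ on integral curves of $v$. The set of $(x,t)$ where $u$ is not differentiable or \eqref{HJ} fails is negligible for $d\mu(t)\,dt$. By Fubini's theorem, $\pi$-a.e.\ curve avoids it for a.e.\ $t$. The chain rule then gives $\frac d{dt}u(\gamma,t)=\cH(\gamma,t,Du)+Du\cdot\gamma'$. The convex function of $q$ in \eqref{cal} has zero gradient at $q=Du$.
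\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:O}, (b)$\Rightarrow$(a)]
Since $\cH$ is convex in $p$, a locally Lipschitz a.e.\ subsolution is a viscosity subsolution \cite[Section II.5]{BCD}. Suppose that $u$ is not a supersolution. Then some $\varphi\in C^1$ touches $u$ from below at a point $(x_0,t_0)$, and $-\partial_t\varphi+\cH(x,t,D\varphi)\le-c<0$ near that point.

Apply Lemmas \ref{lem:ex} and \ref{lem:sup} with $\mu_0$ uniform on a small ball centred at $x_0$. We obtain equi-Lipschitz curves $\gamma_j$, defined on a common interval $[t_0,t_1]$, which satisfy \eqref{cal} and $\gamma_j(t_0)\to x_0$. Take $q=D\varphi(\gamma_j(t),t)$ in \eqref{cal}. For some fixed small $s>0$ and all large $j$, we get $\frac d{dt}(u-\varphi)(\gamma_j(t),t)\le-c$ a.e.\ on $[t_0,t_0+s]$. Hence
\[
0\le(u-\varphi)(\gamma_j(t_0+s),t_0+s)\le(u-\varphi)(\gamma_j(t_0),t_0)-cs .
\]
The right side tends to $-cs$, a contradiction.
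\end{proof}

For the rest of the section, $\Omega=\R^d$ and $\cH=H-f$, where $H$ is given by \eqref{H} with $b,B$ smooth and of at most linear growth. We assume that $f$, $Df$ and $D^2f$ are continuous on $\R^d\times[0,T]$, that $g$ is locally Lipschitz, and that $f$ and $g$ are bounded below. Let $u$ be the value function of \eqref{dyn}--\eqref{cost} with $f,g$ in place of $F,G$.

We recall some standard facts. Comparison with $\alpha=0$ and Gronwall's lemma show that nearly optimal controls are bounded in $L^2$, and their trajectories in $H^1$, locally uniformly in $x$. These bounds depend on $f,g$ only through their lower bounds and their local upper bounds. Weak convergence of controls implies uniform convergence of trajectories. Hence optimal trajectories exist, and limits of optimal trajectories are optimal when the initial points converge and the costs converge locally uniformly. Using the same control from nearby points shows that $u$ is locally Lipschitz in $x$, uniformly in $t$.

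\begin{lemma}\label{lem:pmp}
Every optimal trajectory $\gamma$ from $(x,t)$ is the first component of a solution of
\begin{equation}\label{pmp}
\gamma'=-H_p(\gamma,p),\qquad p'=H_x(\gamma,p)-Df(\gamma,s).
\end{equation}
If $u(\cdot,t)$ is differentiable at $x$, one may take $p(t)=Du(x,t)$, and so the optimal trajectory is unique. Moreover, $u$ is a locally Lipschitz viscosity solution of \eqref{HJ}.
\end{lemma}

\begin{proof}
Let $\alpha$ be an optimal control for $\gamma$, and let $S(s)$ be the Jacobian matrix of $b+B\alpha(s)$ at $\gamma(s)$. Suppose that $p'=-S^Tp-Df(\gamma,s)$ and $\eta'=S\eta+B(\gamma)w$, with $w\in L^2$. The first variation of the running cost in the direction $(\eta,w)$ is
\begin{equation}\label{var}
\int_t^T(\alpha\cdot w+Df\cdot\eta)\,ds=\int_t^T(\alpha+B^Tp)\cdot w\,ds+p(t)\cdot\eta(t)-p(T)\cdot\eta(T).
\end{equation}
The trajectory is a $C^1$ function of the control. By Clarke's chain rule \cite[Theorem 2.3.10]{Cl}, there is $\zeta$ in the generalized gradient of $g$ at $\gamma(T)$ such that the left side of \eqref{var} equals $-\zeta\cdot\eta(T)$ whenever $\eta(t)=0$. Choosing $p(T)=\zeta$ gives $\alpha=-B^Tp$, and \eqref{pmp} follows. In particular, optimal controls are bounded in $L^\infty$, locally uniformly in $x$. Dynamic programming then shows that $u$ is locally Lipschitz in $t$ and is a viscosity solution.

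Now let $u(\cdot,t)$ be differentiable at $x$. As is usual for sub-Riemannian distances, we keep the \emph{final} point fixed. For a control $\tilde\alpha$, let $\tilde\gamma$ be its trajectory with $\tilde\gamma(T)=\gamma(T)$. The cost of $(\tilde\gamma,\tilde\alpha)$ minus $u(\tilde\gamma(t),t)$ is a nonnegative function of $\tilde\alpha$. It vanishes at $\alpha$ and is differentiable there. Thus the left side of \eqref{var} equals $Du(x,t)\cdot\eta(t)$ whenever $\eta(T)=0$. Choosing $p(t)=Du(x,t)$ gives again $\alpha=-B^Tp$. Uniqueness follows from the Cauchy--Lipschitz theorem for \eqref{pmp}.
\end{proof}

By Lemma \ref{lem:pmp}, for a.e.\ $x$ there is a unique optimal trajectory $t\mapsto\Phi_{t_0,t}(x)$ from $(x,t_0)$, and it is a Borel function of $x$. We write $\Phi_t=\Phi_{0,t}$.

\begin{proposition}\label{prop:m}
Let $m_0$ satisfy {\rm(H4)} and set $m(t)=\Phi_t\sharp m_0$.
\begin{enumerate}
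\item If \eqref{CE} has a regular solution $\mu$ on $[0,T]$ with $\mu(0)=m_0$, then $\mu=m$, and $t\mapsto\Phi_t(x)$ satisfies \eqref{cal} for $m_0$-a.e.\ $x$.
\item If $u$ satisfies condition {\rm(b)} of Theorem \ref{thm:O}, then $m$ is a regular solution and \eqref{dens} holds.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mu$ be a regular solution on $[t_0,t_1]$ such that $\mu(t_0)$ is absolutely continuous. A curve satisfying \eqref{cal} is the trajectory of the control $\alpha=-B^TDu$, and along it $\frac d{dt}u=-\frac12|\alpha|^2-f$. Followed by an optimal trajectory from its final point, it is therefore optimal. By Lemmas \ref{lem:sup} and \ref{lem:pmp}, $\gamma(t)=\Phi_{t_0,t}(\gamma(t_0))$ for $\pi$-a.e.\ $\gamma$. Hence
\begin{equation}\label{push}
\mu(t)=\Phi_{t_0,t}\sharp\mu(t_0)\qquad\forall t\in[t_0,t_1].
\end{equation}
With $[t_0,t_1]=[0,T]$, this proves point 1.

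For point 2, let $K$ be a compact set containing all optimal trajectories from the support of $m_0$, and let $\Omega'\supset K$ be an open ball. Suppose that $m(t_0)$ has a bounded density, and let $\mu$ be given by Lemma \ref{lem:ex} with $\mu_0=m(t_0)$. For $m_0$-a.e.\ $x$, the function $u(\cdot,t_0)$ is differentiable at $\Phi_{t_0}(x)$, and so $\Phi_t(x)=\Phi_{t_0,t}(\Phi_{t_0}(x))$. By \eqref{push}, $m=\mu$ on $[t_0,t_1]$. Starting from $t_0=0$, we reach any $t<T$ in finitely many such steps. Thus $m$ solves \eqref{CE}, and the product of the bounds \eqref{step} is \eqref{dens}.
\end{proof}

\section{Proof of the main Theorem on the game}\label{sec:MFG}

Assume (H1)--(H4). Let $m\in C([0,T];\cP_1)$ have supports in a common compact set. Then $f=F(\cdot,\cdot,m(\cdot))$ and $g=G(\cdot,m(T))$ satisfy the assumptions of Section \ref{sec:CE}; we denote the corresponding flow by $\Phi^m$. We call $m$ an \emph{equilibrium} if $m(t)=\Phi^m_t\sharp m_0$ for all $t$.

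For a general curve $m$, the cost $f$ is not analytic in $t$ and Theorem \ref{thm:O} does not apply. We therefore construct an equilibrium first, and prove the density bound afterwards.

\begin{lemma}\label{lem:fix}
There exists an equilibrium.
\end{lemma}

\begin{proof}
We follow the usual fixed point scheme \cite{C}. By (H2) and (H3), the lower bounds and the local upper bounds of $f,g$ do not depend on $m$. So there is $R$, independent of $m$, such that all optimal trajectories from the support of $m_0$ lie in $\overline U_R$ and satisfy $|\gamma(t)-\gamma(s)|\le R|t-s|^{1/2}$. Let $\mathcal K$ be the compact convex set of curves of probability measures on $\overline U_R$ with $\mathbf d_1(m(t),m(s))\le R|t-s|^{1/2}$. The map $m\mapsto(\Phi_t^m\sharp m_0)_t$ sends $\mathcal K$ into itself.

If $m_j\to m$ in $\mathcal K$, the costs converge locally uniformly. For a.e.\ $x$, the optimal trajectories from $(x,0)$ are unique for $m$ and for every $m_j$. Since limits of optimal trajectories are optimal, $\Phi_t^{m_j}(x)\to\Phi_t^m(x)$ uniformly in $t$. By dominated convergence the map is continuous, and Schauder's theorem applies.
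\end{proof}

For the next lemma we write the game as an ordinary differential equation in Lagrangian variables, a device familiar from the analyticity of particle paths in ideal fluids \cite{Sh}.

\begin{lemma}\label{lem:an}
If $m$ is an equilibrium, then $t\mapsto\Phi^m_t$ is analytic from $[0,T]$ to $L^\infty(m_0;\R^d)$, and $f$ is analytic on $\R^d\times[0,T]$.
\end{lemma}

\begin{proof}
Let $(Y_t(x),P_t(x))$ solve \eqref{pmp} with initial value $(x,Du(x,0))$, so that $Y_t=\Phi_t^m$. The function $P$ is bounded, because it solves the linear adjoint equation with bounded initial value and coefficients bounded in $L^2(0,T)$. Hence $(Y_t,P_t)$ is a Lipschitz curve in $L^\infty(m_0;\R^{2d})$. For $Y\in L^\infty(m_0;\R^d)$ put
\[
\mathcal F(x,t;Y)=V\Big(x,t,\int\rho(x,Y(y))\,m_0(y)\,dy\Big).
\]
Since $m$ is an equilibrium, $f(x,t)=\mathcal F(x,t;Y_t)$. So $(Y,P)$ solves the closed system
\[
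Y'=-H_p(Y,P),\qquad P'=H_x(Y,P)-\mathcal F_x(Y(\cdot),t;Y)
\]
in $L^\infty(m_0;\R^{2d})$.

The functions $b,B,\rho,V$ have bounded holomorphic extensions to a complex neighbourhood of any real compact set. Therefore the right side is bounded and holomorphic near each real point of $\mathbb C\times L^\infty(m_0;\mathbb C^{2d})$. Given $t_0\in[0,T]$, Picard iteration produces a holomorphic solution in a complex disc centred at $t_0$, with value $(Y_{t_0},P_{t_0})$ there. By uniqueness, it agrees with $(Y,P)$ at the nearby times in $[0,T]$. This proves the first claim. The second follows from $f(x,t)=\mathcal F(x,t;Y_t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $m$ be an equilibrium and $u$ its value function. By Lemma \ref{lem:an}, $\cH=H-f$ is analytic. By Lemma \ref{lem:pmp}, Theorems \ref{thm:O} and \ref{thm:S} apply to $u$. Point 2 of Proposition \ref{prop:m} then shows that $(u,m)$ is a solution and satisfies \eqref{dens}. With Lemma \ref{lem:fix}, this proves existence.

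Conversely, if $(u,m)$ is any solution, then $m$ is an equilibrium by point 1 of Proposition \ref{prop:m}. Properties 1 and 2 follow.

Since \eqref{pmp} is now an analytic system, all optimal trajectories are analytic. We can thus use the argument of \cite{MMMT1}. The concatenation of $\gamma|_{[t,s]}$ with an optimal trajectory from $(\gamma(s),s)$ is optimal, hence analytic, hence equal to $\gamma$. This is property 3.

Finally, by Lemma \ref{lem:an}, all moments of $m(t)$ and $\tilde m(t)$ are analytic in $t$. If they agree on an interval, they agree on $[0,T]$. Compactly supported measures are determined by their moments, so $m=\tilde m$, and then $u=\tilde u$.
\end{proof}

\appendix
\section{Appendix: proof of Theorem \ref{thm:sharp}}

\subsection{Quasianalytic classes}

Let $1=M_0\le M_1\le\cdots$ be a log-convex sequence with $\sup_{j\ge1}(M_{j+1}/M_j)^{1/j}<\infty$. The Denjoy--Carleman class $C^M$ consists of the smooth functions $\varphi$ which satisfy $|\partial^\nu\varphi|\le C^{|\nu|+1}|\nu|!\,M_{|\nu|}$ on each compact set, for some $C$ and all multi-indices $\nu$. It contains the analytic functions and is stable under products, composition and differentiation. It is \emph{quasianalytic} if it contains no nonzero function with compact support.

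Flows of $C^M$ vector fields are of class $C^M$ in time and in the initial data \cite{K}. So, if $\cH\in C^M$, the function $\psi$ in the proof of Lemma \ref{lem:obs} is of class $C^M$. If $C^M$ is quasianalytic, the restrictions of $C^M$ functions to compact boxes generate a polynomially bounded o-minimal structure \cite{RSW}. The proof of Lemma \ref{lem:fam} for $\delta=0$ works in any such structure. Analyticity was not used elsewhere in the proofs of Theorems \ref{thm:O} and \ref{thm:S}, and point 1 follows.

\subsection{Two counterexamples}

Here $b=0$, $F=0$, and $m(t)$ is the marginal at time $t$ of any probability measure on optimal trajectories with initial marginal $m_0$.

We use the following observation. Let $E_t$ be $C^1$ maps defined near $q_0\in\R^d$, such that $t\mapsto E_t(q)$ is the only optimal trajectory from $(E_0(q),0)$. Suppose that $\det DE_0(q_0)\ne0$ and that $m_0=c>0$ near $E_0(q_0)$. For small closed balls $K$ centred at $q_0$ we have $m(t)(E_t(K))\ge c|E_0(K)|$. So, if $m(t)$ has a bounded density,
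\begin{equation}\label{jac}
\|m(t)\|_\infty\,|\det DE_t(q_0)|\ge c\,|\det DE_0(q_0)| .
\end{equation}

\begin{proof}[Proof of point 2]
The mechanism is a jump in the corank of a geodesic, which Mietton and Rizzi \cite{MR} identified as the cause of the branching of normal geodesics. Choose a nonzero $a\in C^M(\R)$ with compact support, translated so that the largest point of its support is $0$. Let the columns of $B$ be
\[
X_1=\partial_1,\qquad X_2=\partial_2+a(x_1)\partial_4,\qquad X_3=\cos x_2\,\partial_3+\sin x_2\,\partial_4 .
\]
Together with $[X_2,X_3]=-\sin x_2\,\partial_3+\cos x_2\,\partial_4$, they form a basis at every point.

All derivatives of $B$ are bounded. Hence there is $T>0$ such that, for $|q|\le2$, the method of characteristics gives a classical solution $w$ of $-\partial_tw+H(x,Dw)=0$ on $\R^4\times[0,T]$ with $w(x,T)=q\cdot x$. For this terminal cost, the cost of any trajectory is $w(\gamma(0),0)+\frac12\int_0^T|\alpha+B^TDw|^2ds$. So the characteristics are the unique optimal trajectories.

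Set $y=\frac T2e_1$, $q_0=-e_1$ and
\[
G(x)=|x-y|+q_0\cdot(x-y)\ge0 .
\]
Let $E_t(q)$ be the characteristic with final data $(y,q)$. For $|q-q_0|\le1$ we have $G(x)\ge q\cdot(x-y)$, with equality at $y$. Therefore $E_t(q)$ is also the unique optimal trajectory from $(E_0(q),0)$ for the cost $G$.

We have $E_t(q_0)=(t-\frac T2)e_1$, with $p\equiv q_0$. Along this characteristic $H_{xx}$ and $H_{px}$ vanish, because $H-\frac12p_1^2$ is a quadratic form in $(p_2,p_3,p_4)$. Hence $DE_t(q_0)=\int_t^TBB^T(E_s(q_0))\,ds$, and
\[
\det DE_t(q_0)=(T-t)^2\Big[(T-t)\int_t^Ta\big(s-\tfrac T2\big)^2ds-\Big(\int_t^Ta\big(s-\tfrac T2\big)ds\Big)^2\Big].
\]
This is positive for $t=0$, since $a$ is not constant on $[-\frac T2,\frac T2]$, and it vanishes for $t=\frac T2$. Let $m_0$ be uniform on a ball centred at $E_0(q_0)$. By \eqref{jac}, $m(\frac T2)$ has no bounded density.

By Proposition \ref{prop:m}, condition (b) of Theorem \ref{thm:O} fails. Finally, if \eqref{semi} held with $\delta=0$ for $X_1,X_2,X_3$, then $X_i^2u\le C/(T-t)$ would hold locally in the sense of distributions. This would give (b), because here $\diver H_p(x,Du)=\sum_iX_i^2u$.
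\end{proof}

\begin{proof}[Proof of point 3]
We use a bounded version of the Martinet structure, for which measure contraction fails \cite{BoR}. Let $T=1$, let the columns of $B$ be $\partial_1$ and $\partial_2+\sin^2x_1\,\partial_3$, and set
\[
G(x)=(2-x_2)_++|x_3|^\beta .
\]
Let $m_0=c$ be the uniform density on $U_1$, and fix $z\in(0,1)$.

We claim that the only optimal control from $(0,0,z)$ at time $0$ is $\alpha\equiv(0,1)$, whose cost is $\frac32+z^\beta$. For any control put $\mathcal E=\frac12\int_0^1[\alpha_1^2+(\alpha_2-1)^2]\,ds$. Its cost is at least $\frac32+\mathcal E+|\gamma_3(1)|^\beta$. We have $\max\gamma_1^2\le2\mathcal E$, and $\int_0^1(\alpha_2)_-\,ds\le\mathcal E/2$ because $(\alpha_2)_-\le\frac14(\alpha_2-1)^2$. Thus $\gamma_3(1)\ge z-\mathcal E^2$, and so $|\gamma_3(1)|^\beta\ge z^\beta-\mathcal E^{2\beta}$. An optimal control therefore satisfies $\mathcal E\le z^\beta<1$ and $\mathcal E\le\mathcal E^{2\beta}$. Since $2\beta>1$, this forces $\mathcal E=0$.

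By compactness, optimal trajectories from points near $(0,0,z)$ end near $q_0=(0,1,z)$, where $G$ is smooth. They are therefore characteristics $E_t(q)$ with final data $(q,DG(q))$ and $q$ near $q_0$. Along these, $p_2=-1$ and $p_3=\beta q_3^{\beta-1}$ are constant. Linearizing \eqref{pmp} at $q_0$ gives
\[
\eta_1''=\vartheta^2\eta_1,\qquad\eta_1'(1)=0,\qquad\eta_2'=\eta_3'=0,\qquad\text{where }\vartheta=\sqrt{2\beta z^{\beta-1}} .
\]
Hence $DE_t(q_0)={\rm diag}\big(\cosh(\vartheta(1-t)),1,1\big)$. In particular $E_0$ is injective near $q_0$, so these optimal trajectories are unique. If $m(\frac12)$ had a bounded density, \eqref{jac} would give
\[
\|m(\tfrac12)\|_\infty\ge c\,\frac{\cosh\vartheta}{\cosh(\vartheta/2)} .
\]
The right side tends to $+\infty$ as $z\to0^+$, a contradiction.
\end{proof}

\end{document}
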